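\documentclass[onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cin}{c_\mathrm{in}}
\newcommand{\cout}{c_\mathrm{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\mathrm{ov}}

\begin{document}
\title{An elementary proof of the detectability threshold \\ for community structure in dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghasemian, Zhang, Clauset, Moore, and Peel predicted that communities in the sparse dynamic stochastic block model become detectable when $c\lambda^2>(1-\eta^2)/(1+\eta^2)$, where $c$ is the average degree, $\lambda$ the strength of the communities, and $\eta$ their persistence. We give a short, self-contained proof. For any number of groups, this is the threshold for robust reconstruction on the associated tree, and above it a polynomial-time algorithm labels the network better than chance with high probability. For two groups, no estimator does so at or below it. We also obtain the threshold for each finite number of snapshots. Our algorithm is linearized belief propagation in which each cavity is a block of nodes. Its analysis reduces to two scalar recursions, with no counting of walks and no random matrix theory.
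\end{abstract}

\maketitle

Many networks are observed as a sequence of snapshots, and their nodes drift between communities as time passes. A single sparse snapshot may say nothing about these communities even when the whole sequence does. Ghasemian \textit{et al.}~\cite{G} located the point where detection becomes possible, extending the static prediction of Decelle \textit{et al.}~\cite{DKMZ}. They replaced the network by a two-type branching process, appealed to the theory of robust reconstruction on trees~\cite{JM}, and supported the result with the cavity method and simulations. They left impossibility below the threshold, for two groups, as a conjecture.

Later work extended the prediction to finitely many snapshots~\cite{DCT}. Rigorous thresholds are known for multilayer and dynamic models with diverging degree~\cite{YLS}, and for a sparse multilayer model with covariates~\cite{GHL}. We know of no proof for the model of Ref.~\cite{G}, so the natural comparison is with the static case, which it contains. There, impossibility was proved by coupling the graph to a tree~\cite{MNS1}, and also by a second moment calculation~\cite{BMNN}. Algorithms reaching the threshold were analyzed by enumerating self-avoiding or non-backtracking walks~\cite{Mas,MNS2,BLM,AS}, and the Bethe Hessian has recently been shown to reach it as well~\cite{DM}. The simplest proof we know, due to Hopkins and Steurer~\cite{HS}, sums over intersecting pairs of long walks, evaluates the estimator by color coding, and rounds it with a convex program.

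Here we prove the dynamic threshold without tree couplings, walk enumeration, or convex programs. The main new step is to delete a whole block of nodes each time a message is passed. The messages arriving in that block are then exactly independent given the rest, so their mean and variance can be computed one step at a time. The converse reduces to a one-dimensional Gaussian integral, and both halves of the tree problem follow from a single inequality. Only textbook facts are used without proof.

Our subject is the threshold itself. Ref.~\cite{G} also argues heuristically that two particular algorithms attain it, one of them with optimal accuracy. We do not prove those claims: we attain the threshold with a related but slower algorithm.

\section{The dynamic stochastic block model}

There are $n$ nodes, $k\ge2$ groups, and times $t=1,\dots,T$. The labels $g_i(t)$ of different nodes evolve independently. Each starts uniform, and at each step it is kept with probability $\eta\in[0,1]$ and otherwise redrawn uniformly. Given the labels, the edge indicators $A_{ij}(t)$ are independent over pairs and times, with mean $\cin/n$ if $g_i(t)=g_j(t)$ and $\cout/n$ otherwise. The parameters are fixed and known, with $\cin\ne\cout$, and
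\[
c=\frac{\cin+(k-1)\cout}{k}\ ,\qquad \lambda=\frac{\cin-\cout}{kc}\in[-1,1]\ .
\]
Let $e_1,\dots,e_k\in\mathbb{R}^{k-1}$ be the corners of a regular simplex, with $e_r\cdot e_{r'}=k\delta_{rr'}-1$, and put $x_i(t)=e_{g_i(t)}$. With the convention $0^0=1$,
\begin{equation}\label{eq:model}
\E\,x_i(t)=0\ ,\qquad \E\,x_i(t)x_i(t')^{\top}=\eta^{|t-t'|}\,\mathbb{I}\ ,\qquad
\E[A_{ij}(t)\mid g]=\frac cn\bigl(1+\lambda\,x_i(t)\cdot x_j(t)\bigr)\ .
\end{equation}

As in Ref.~\cite{G}, the \textit{overlap} of an estimate $\hat g$ is $\ov=(kp-1)/(k-1)$, where $p$ is the fraction of the $nT$ labels that are correct, maximized over a single permutation of the groups. We write $\ov^*\ge\ov$ for the same quantity when each snapshot may use its own permutation. This is the appropriate measure when snapshots cannot be aligned, for instance when $\eta=0$.

The \textit{spatiotemporal tree} has nodes of types $j=1,2$, and its root has type $2$. A node of type $j$ has $j$ temporal children, of type $1$, and a Poisson($c$) number of spatial children, of type $2$. The root's label is uniform. Labels pass along spatial edges by the stochastic matrix $\lambda\mathbb{I}+(1-\lambda)J/k$, where $J$ is the all-ones matrix, and along temporal edges by $\eta\mathbb{I}+(1-\eta)J/k$. We observe the tree with its types down to depth $\ell$, and we see each label at that depth through an independent copy of a noisy channel. \textit{Robust reconstruction} is possible if, for every informative channel, the information about the root stays bounded away from zero as $\ell\to\infty$. It is impossible if this information tends to zero for every sufficiently noisy channel.

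\section{The detectability threshold}

The condition of Ref.~\cite{G} is
\begin{equation}\label{eq:threshold}
c\lambda^2>\frac{1-\eta^2}{1+\eta^2}\ ,\qquad\text{that is,}\qquad \Delta:=c\lambda^2(1+\eta^2)-(1-\eta^2)>0\ .
\end{equation}
For finite $T$, let $\rho_T$ be the largest eigenvalue of the $T\times T$ matrix $K_{tt'}=\eta^{2|t-t'|}$, and let $\kappa_T=c\lambda^2\rho_T$. The sequence $\rho_T$ is nondecreasing. Bounding it above by row sums, and below by the Rayleigh quotient of the constant vector, shows that it tends to $(1+\eta^2)/(1-\eta^2)\in[1,\infty]$. Thus $\kappa_T>1$ for all large $T$ if $\Delta>0$, and $\kappa_T\le1$ for all $T$ otherwise.

\begin{theorem}
\textup{(a)} For every $k$, robust reconstruction on the spatiotemporal tree is possible if $\Delta>0$ and impossible if $\Delta<0$.

\textup{(b)} If $k=2$ and $\kappa_T\le1$, every estimator has $\E\,\ov^*=O(n^{-1/8}\log^{1/4}n)$, uniformly in $T$.

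\textup{(c)} For every $k$ and every fixed $T$ with $\kappa_T>1$, a randomized polynomial-time algorithm achieves $\ov^*\ge\delta_k(1-\kappa_T^{-1/2})$ with probability tending to $1$ as $n\to\infty$, where $\delta_k>0$ depends only on $k$. If $\eta>0$, the same bound holds for $\ov$.
\end{theorem}

When Eq.~\eqref{eq:threshold} fails, part (b) rules out detection of two groups however $T$ grows with $n$. When it holds, choose $T_0$ with $\kappa_{T_0}>1$. The overlap in (c) is then bounded below uniformly over $T\ge T_0$, so it survives the limit $n\to\infty$ followed by $T\to\infty$. If instead $T=T(n)\to\infty$ at an arbitrary rate, apply (c) to consecutive windows of $T_0$ snapshots. By stationarity and Markov's inequality, with high probability only a vanishing fraction of the windows fail. Each snapshot contributes a nonnegative amount to $\ov^*$, which therefore stays bounded away from zero.

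The restriction to two groups in (b) is the one conjectured in Ref.~\cite{G}. Some restriction is needed, since for $k\ge5$ the statement is false already for static networks~\cite{BMNN}.

\subsection{Reconstruction on the tree}

Let $O$ be an observation of a uniform label $g$, and put $a_r=kP(g=r\mid O)-1$. Writing a bar for the average over $r$, we have $\bar a=0$, $\E a_r=0$, and $\overline{a^2}\le k-1$. We measure information by $\chi(O)=\E\,\overline{a^2}$. Since $a$ is bounded, $\chi$ tends to zero exactly when the expected total variation distance between posterior and prior does.

This information is nearly additive. Upper bounds of this kind appear in Ref.~\cite{JM}, for a different discrepancy, and in Ref.~\cite{GP}. The following two-sided form handles unbounded degrees and both sides of the threshold at once.

\begin{lemma}\label{lem:add}
There is a constant $C=C(k)>0$ such that, if $O$ and $O'$ are independent given $g$,
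\[
|\chi(O,O')-\chi(O)-\chi(O')|\le C\chi(O)\chi(O')\ .
\]
\end{lemma}

\begin{proof}
Let $a,b$ be the vectors belonging to $O,O'$, and multiply vectors coordinatewise. By Bayes' rule, the law of $(O,O')$ has density $Z=1+\overline{ab}\le k$ with respect to the product of its marginals, and the vector belonging to the pair is $(a+b+ab-\overline{ab})/Z$. Taking $a$ and $b$ independent from now on,
\[
\chi(O,O')=\E[N/Z]\ ,\qquad N=\overline{(a+b+ab-\overline{ab})^2}\le(k-1)Z^2\ ,
\]
where $N/Z=0$ if $Z=0$. Write
\[
N/Z=N(2-Z)+(Z-1)^2N/Z\ .
\]
By Cauchy--Schwarz, the last term lies between $0$ and $k^2\,\overline{a^2}\;\overline{b^2}$. The polynomial $N(2-Z)-\overline{a^2}-\overline{b^2}$ vanishes when $a=0$ and when $b=0$, so each of its monomials involves both vectors. Those of degree one in $a$ or in $b$ have mean zero. The others are at most a constant times $\overline{a^2}\;\overline{b^2}$ in absolute value.
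\end{proof}

\begin{proof}[Proof of (a)]
By Lemma~\ref{lem:add}, $1+C\chi$ is submultiplicative over conditionally independent observations. So is $(1-C\chi)_+$: use the lemma if both factors are positive, and otherwise use that adding an observation cannot decrease $\chi$. Passing from a child to its parent multiplies $a$ by $\lambda$ or $\eta$, and hence $\chi$ by $\lambda^2$ or $\eta^2$.

Let $y_j$ be the value of $C\chi$ for a tree of depth $\ell$ whose root has type $j$, let $u_j=\min(y_j,1)$, and let primes denote depth $\ell+1$. Multiply over the children and average over their Poisson number. For the lower bound, also use the convexity of $(\cdot)_+$ and the inequality $(1-py_j)_+\le1-pu_j$ for $p\in[0,1]$. This gives
\[
y_j'\le\e^{c\lambda^2y_2}(1+\eta^2y_1)^j-1\ ,\qquad
u_j'\ge1-\e^{-c\lambda^2u_2}(1-\eta^2u_1)^j\ .
\]
Both right-hand sides are nondecreasing in their arguments. At the point $\eps v$, where $v=(v_1,v_2)=(1,1+\eta^2)$, both equal $\eps v_j+\eps\Delta+O(\eps^2)$.

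If $\Delta>0$, the inequality $u\ge\eps v$ is therefore preserved for every small $\eps>0$, and any informative channel satisfies it at depth $0$ for some such $\eps$. If $\Delta<0$, there is a $\beta<1$ such that $y\le\eps v$ implies $y'\le\beta\eps v$ for all small $\eps$. So $y\to0$ whenever the channel has small enough $\chi$.
\end{proof}

\subsection{Undetectability in the network}

Now let $k=2$, so that $x_i(t)=\pm1$. We use the second moment of the likelihood ratio, as in Refs.~\cite{MNS1,BMNN,GHL}. To turn it directly into a bound on the overlap, we borrow the quadratic coupling of two replicas from spin glass theory~\cite{GT}.

\begin{proof}[Proof of (b)]
Put $\alpha=c\lambda^2$, so that $\rho_T\le1/\alpha$. For two labelings $x,x'$ define
\[
\xi_i(t)=x_i(t)x_i'(t)\ ,\qquad R_t=\frac1n\sum_i\xi_i(t)\ ,\qquad X=\frac n2\sum_tR_t^2\ .
\]
Under $\E$, draw $A$ from the model and then draw $x,x'$ independently from the posterior. Under $\E_0$, draw $x,x'$ independently from the prior, and let $A$ consist of independent Erd\H{o}s--R\'enyi graphs with edge probability $c/n$. Let $\Lambda_x(A)$ be the likelihood ratio of the model with labels $x$ to these graphs, and let $\Lambda(A)$ be its average over the prior. By Eq.~\eqref{eq:model}, with $\alpha_n=\alpha/(1-c/n)$,
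\[
\E_0[\Lambda_x\Lambda_{x'}\mid x,x']=\prod_t\prod_{i<j}\Bigl(1+\frac{\alpha_n}{n}\xi_i(t)\xi_j(t)\Bigr)\le\e^{\alpha_nX}\ .
\]
The first law of $(A,x,x')$ has density $\Lambda_x\Lambda_{x'}/\Lambda$ with respect to the second. Also $\E\log\Lambda\ge0$, since it is a relative entropy. For any $\beta>\alpha_n$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(\beta-\alpha_n)\,\E X\le\log\E\bigl[\Lambda\,\e^{(\beta-\alpha_n)X}\bigr]\le\log\E_0\,\e^{\beta X}\ .
\end{equation}

Under the prior, each $\xi_i$ starts uniform and is multiplied at each step by an independent sign of mean $\eta^2$. Its odd moments vanish, and its moment at times $t_1<\dots<t_{2m}$ is $K_{t_1t_2}\cdots K_{t_{2m-1}t_{2m}}$. Expanding $\e^{h\xi}=(1+\xi\tanh h)\cosh h$ at each time, we obtain for $h\in\mathbb{R}^T$ a variant of Newman's Gaussian inequality~\cite{New}:
\begin{equation}\label{eq:chain}
\E_0\,\e^{\sum_th_t\xi_i(t)}\le\prod_t\cosh h_t\prod_{t<t'}\bigl(1+K_{tt'}|h_th_{t'}|\bigr)
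\le\prod_t\e^{(1/\alpha-1)h_t^2/2}\cosh h_t\ .
\end{equation}
The last step uses $\sum_{t<t'}K_{tt'}|h_th_{t'}|\le\frac12(\rho_T-1)\sum_th_t^2$. The times have now decoupled.

We have $\log\cosh h\le h^2/2-\min(h^2,h^4)/20$, by the Taylor series for $|h|\le1$ and because $h^{-2}\log\cosh h$ decreases in $|h|$. Hence $\log\cosh h\le(\frac12-\eps)h^2+5\eps^2$ for $0<\eps\le1/20$. Take $\eps=n^{-1/2}$ and $1/\beta=1/\alpha-\eps$. If the $h_t$ are independent centered Gaussians of variance $\beta/n$, then $\e^{\beta X}=\E_h\exp(n\sum_th_tR_t)$. Applying Eq.~\eqref{eq:chain} to each node,
\[
\E_0\,\e^{\beta X}\le\Bigl(\e^5\,\E_h\,\e^{n(1/\alpha-2\eps)h_1^2/2}\Bigr)^T=\Bigl(\frac{\e^5}{\sqrt{\beta\eps}}\Bigr)^T\ .
\]
Since $\beta-\alpha_n\ge\alpha^2\eps-O(1/n)$, Eq.~\eqref{eq:jensen} yields $T^{-1}\sum_t\E R_t^2=O(n^{-1/2}\log n)$, with a constant depending only on $c$ and $\lambda$.

Finally, for any estimate $\hat x_i(t)=\pm1$ computed from $A$, Cauchy--Schwarz gives
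\[
\E\Bigl[\Bigl(\frac1n\sum_i\hat x_i(t)x_i(t)\Bigr)^2\Bigm|A\Bigr]
\le\Bigl(\frac1{n^2}\sum_{i,j}\E[x_i(t)x_j(t)\mid A]^2\Bigr)^{1/2}=\E[R_t^2\mid A]^{1/2}\ .
\]
As $\ov^*$ is the time average of $|n^{-1}\sum_i\hat x_i(t)x_i(t)|$, we conclude that $\E\,\ov^*\le(T^{-1}\sum_t\E R_t^2)^{1/4}$. Randomized estimators are covered by conditioning on their random choices.
\end{proof}

\section{Inference above the threshold}

This section proves (c). Fix $T$ with $\kappa=\kappa_T>1$, and write $\rho=\rho_T$. Implied constants may depend on all fixed parameters, including $T$. If $\eta=0$ then $\kappa_T=\kappa_1$, and we treat each snapshot separately. So assume that $\eta>0$ or $T=1$. Then $K\phi=\rho\phi$ for a positive vector $\phi$ with $\max_t\phi_t=1$.

Two elementary bounds will keep the overlap from deteriorating as $T$ grows. With $H_{tt'}=\eta^{|t-t'|}$, they are
\begin{equation}\label{eq:facts}
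\|H\|_{\mathrm{op}}\le4\rho\ ,\qquad\frac1T\sum_t\phi_t^2\ge\frac19\ .
\end{equation}
For the first, every row sum of $K$ is at least $\sum_{0\le j\le(T-1)/2}\eta^{2j}$, and every row sum of $H$ is at most four times this. For the second, the eigenvalue equations at $t-1$, $t$, and $t+1$ give
\[
\eta^2\rho\,(\phi_{t-1}-2\phi_t+\phi_{t+1})=\bigl((1-\eta^2)^2\rho-(1-\eta^4)\bigr)\phi_t\le0\qquad(1<t<T)\ .
\]
Thus $\phi$ is concave, so $\sum_t\phi_t\ge\max\{1,(T-1)/2\}\ge T/3$, and Cauchy--Schwarz applies.

\subsection{Linearized belief propagation}

Center and rescale the edges by setting $Y_{vw}(t)=(nA_{vw}(t)-c)/(c\lambda)$. By Eq.~\eqref{eq:model},
\begin{equation}\label{eq:Y}
\E[Y_{vw}(t)\mid g]=x_v(t)\cdot x_w(t)\ ,\qquad
\mathrm{Var}[Y_{vw}(t)\mid g]\le\frac{n}{c\lambda^2}\bigl(1+\lambda\,x_v(t)\cdot x_w(t)\bigr)\ .
\end{equation}
A family of messages $f$ on a set $S$ assigns a number $f_w(t)$ to each $w\in S$ and each time $t$. It sends to a node $v\notin S$ the message
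\[
(Bf)_v(t)=\frac1{\rho|S|}\sum_{t'}\eta^{|t-t'|}\sum_{w\in S}Y_{vw}(t')f_w(t')\ ,
\]
which crosses one spatial edge and then any number of temporal edges. We track the \textit{signal} $\mu(f)$ and the \textit{energy} $Q(f)$, defined by
\[
\mu(f)(t)=\frac1{|S|}\sum_{w\in S}f_w(t)\,x_w(t)\ ,\qquad Q(f)=\frac1{|S|}\sum_{w\in S}|f_w|_\phi^2\ .
\]
Here and below, $|z|_\phi^2=T^{-1}\sum_t\phi_tz(t)^2$ and $\|\mu\|^2=T^{-1}\sum_t|\mu(t)|^2$. The matrix $K$ acts on the time index, and $K/\rho$ does not increase $\|\cdot\|$.

\begin{lemma}\label{lem:step}
Condition on the labels and edges, at all times, inside a fixed set $W$ of nodes. Suppose they determine $S\subseteq W$ and a family $f$ on $S$. Then the pairs $(x_v,(Bf)_v)$ for $v\notin W$ are independent, and
\[
\E\bigl[(Bf)_v(t)\,x_v(t)\bigr]=\frac{(K\mu(f))(t)}{\rho}\ ,\qquad
\E\,|(Bf)_v|_\phi^2\le16\|\mu(f)\|^2+\frac{n}{\kappa|S|}\,Q(f)\ .
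\]
\end{lemma}

\begin{proof}
Each pair depends only on the labels of $v$ and its edges to $W$, which gives independence. Write $\mu=\mu(f)$. Given $x_v$, the mean of $(Bf)_v(t)$ is $\rho^{-1}\sum_{t'}H_{tt'}\,x_v(t')\cdot\mu(t')$. Multiplying by $x_v(t)$ and using Eq.~\eqref{eq:model} gives the first formula.

This mean has $L^2$ norm at most $\rho^{-1}\sum_{t'}H_{tt'}|\mu(t')|$, so by Eq.~\eqref{eq:facts} it contributes at most $16\|\mu\|^2$ to the second formula. By Eq.~\eqref{eq:Y}, the variance of $(Bf)_v(t)$ given $x_v$, averaged over $x_v$, is at most
\[
\frac{n}{c\lambda^2\rho^2|S|^2}\sum_{t'}K_{tt'}\sum_{w\in S}f_w(t')^2\ .
\]
Multiply by $\phi_t/T$, sum over $t$, and use $K\phi=\rho\phi$.
\end{proof}

So a signal proportional to $\phi$ is preserved, while the noise contracts as long as $|S|>n/\kappa$. It remains to iterate this step about $\log n$ times without losing independence.

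\subsection{Block cavities}

Set
\[
\theta=\kappa^{-1/2},\quad\eps=\frac{1-\theta}4,\quad L=\Bigl\lceil\frac{\log n}{\log(1/\theta)}\Bigr\rceil,\quad
s=\lfloor\log\log n\rfloor,\quad q^*=\frac{32k^2}{1-\theta},\quad\gamma=\frac1{90q^*}\ .
\]
Let $V_0$ be the first $\lceil\eps n\rceil$ nodes and $V_1$ the rest. For $1\le\ell\le L$, let $M_\ell$ be the least power of two that is at least $\min(\ell^2,L)/\eps$. The \textit{blocks of level $\ell$} are the $M_\ell$ intervals of nodes $i$ on which $\lceil iM_\ell/n\rceil$ is constant. The algorithm has three steps.

\begin{enumerate}
\item \textit{Seed.} In the first snapshot restricted to $V_0$, choose a uniformly random node $u$ of degree $s$, and let $U$ be its set of neighbors there. If there is no such node, choose $u\in V_0$ and an $s$-element set $U\subset V_0$ by any fixed rule. Let $f^0$ be the family on $U$ with $f^0_w(t)=\phi_t/(\lambda\eta^{t-1})$.

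\item \textit{Propagate.} Let $f^{0,S}$ mean $f^0$ for every $S\subseteq V_1$. For $\ell\ge1$, define a family $f^{\ell,S}$ on $S$ by
\begin{equation}\label{eq:update}
f^{\ell,S}_v=\bigl(Bf^{\ell-1,S\setminus I}\bigr)_v\ ,\qquad\text{where $I$ is the block of level $\ell$ containing $v$.}
\end{equation}
Compute $F=f^{L,V_1}$ recursively, storing each family once it is found.

\item \textit{Round.} For $v\in V_1$, let $b_v(t)$ be $\gamma\phi_tF_v(t)$ clipped to $[-1,1]$. For $v\in V_0$, let $b_v(t)=0$. Independently for each $v$ and $t$, output label $1$ with probability $(1+b_v(t))/2$, and label $2$ otherwise.
\end{enumerate}

The centered edges, the high-degree seed, and the randomized rounding follow Mossel, Neeman, and Sly~\cite{MNS2}, who also hold out a set of nodes for their final step. The recursion over subsets of $O(\log n)$ classes resembles color coding~\cite{AYZ,HS}, but here it supplies the independence on which the proof rests.

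From now on, $S$ ranges over the sets obtained from $V_1$ by deleting one block from each of the levels $L,L-1,\dots,\ell+1$. These sets are not random. Since $\sum_\ell1/M_\ell\le(\pi^2/6+1)\eps$, for large $n$ they all satisfy
\begin{equation}\label{eq:size}
|S|\ge(1-4\eps)n=\theta n\ ,\qquad\text{so that}\qquad\frac n{\kappa|S|}\le\theta\ .
\end{equation}
Every block is a union of blocks of level $L$, so there are at most $2^{M_L}\le2^{2L/\eps}=n^{O(1)}$ such sets. The algorithm therefore uses polynomially many arithmetic operations.

\subsection{Signal and noise}

The signal we aim for is $\mu^*(t)=\phi_t\,x_u(1)$. It satisfies $K\mu^*=\rho\mu^*$, and $\|\mu^*\|^2\le k-1$ is not random.

\begin{lemma}\label{lem:seed}
$\E\|\mu(f^0)-\mu^*\|^2\to0$.
\end{lemma}

\begin{proof}
Degrees and neighbors refer to the first snapshot restricted to $V_0$. Fix $i\in V_0$, and condition on $x_i(1)$ and on its set of neighbors. By Eq.~\eqref{eq:model}, the trajectories $x_w$ of these neighbors are independent, with $\E x_w(t)=\lambda\eta^{t-1}x_i(1)$. So, given that $i$ has degree $s$, the squared error $D_i$ that results from choosing $u=i$ has mean $O(1/s)$.

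Let $N$ count the nodes of degree $s$. Each degree is binomial with parameters $|V_0|-1$ and $c/n$, so $\E N=n^{1-o(1)}$. The Efron--Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled. Generate the edges by comparing independent uniform variables with their probabilities. Resampling one of these changes $N$ with probability $O(1/n)$, and by at most $2$. Resampling the label of $i$ changes $N$ by at most one plus the number of pairs $\{i,j\}$ whose uniform variable is below $\max(\cin,\cout)/n$. Hence $\mathrm{Var}\,N=O(n)$, and $N\ge\E N/2$ with high probability. Since the error is always bounded, its mean square is at most
\[
o(1)+\frac2{\E N}\sum_{i\in V_0}\E\bigl[D_i\,\mathbf{1}\{\deg i=s\}\bigr]=o(1)+O(1/s)\ .\qedhere
\]
\end{proof}

We now come to the two recursions. Define
\[
d_\ell=\max_S\bigl(\E\|\mu(f^{\ell,S})-\mu^*\|^2\bigr)^{1/2}\ ,\qquad q_\ell=\max_S\E\,Q(f^{\ell,S})\ .
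\]
Let $\F_S$ record the choice of seed and all labels and edges inside $V_0\cup S$. By induction, $\F_S$ determines $f^{\ell,S}$. For each block $I$, we may therefore apply Lemma~\ref{lem:step} to the nodes of $S\cap I$, conditionally on $\F_{S\setminus I}$. Its second formula gives $q_1=O(n/s)$ and, by Eq.~\eqref{eq:size},
\begin{equation}\label{eq:q}
q_\ell\le32\bigl(\|\mu^*\|^2+d_{\ell-1}^2\bigr)+\theta q_{\ell-1}\qquad(\ell\ge2)\ .
\end{equation}
Its first formula gives
\[
\mu(f^{\ell,S})-\mu^*=\sum_I\frac{|S\cap I|}{|S|}\,\frac K\rho\bigl(\mu(f^{\ell-1,S\setminus I})-\mu^*\bigr)+\frac1{|S|}\sum_I\zeta_I\ ,
\]
where $\zeta_I(t)$ is $\sum_{v\in S\cap I}f_v^{\ell,S}(t)x_v(t)$ minus its mean given $\F_{S\setminus I}$. Within a block the terms are conditionally independent, so $\sum_I\E\|\zeta_I\|^2\le k|S|q_\ell/\min_t\phi_t$. Between blocks we need no independence, since $\|\sum_I\zeta_I\|^2\le M_\ell\sum_I\|\zeta_I\|^2$. As $M_\ell\le2\ell^2/\eps$, the triangle inequality in $L^2$ yields
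\begin{equation}\label{eq:d}
d_\ell\le d_{\ell-1}+O\bigl(\ell\sqrt{q_\ell/n}\bigr)\ .
\end{equation}

Suppose that $d_0,\dots,d_{\ell-1}\le1$. Then Eq.~\eqref{eq:q} gives $q_j\le q^*+O(\theta^jn/s)$ for $1\le j\le\ell$. Summing Eq.~\eqref{eq:d}, and using $\sum_jj\theta^{j/2}<\infty$, we get $d_\ell\le d_0+O(L^2n^{-1/2}+s^{-1/2})$. The constants do not depend on $\ell$, and $d_0\to0$ by Lemma~\ref{lem:seed}. For large $n$ the induction therefore continues up to $L$, and uniformly in $1\le\ell\le L$,
\begin{equation}\label{eq:solved}
d_\ell=o(1)\ ,\qquad q_\ell\le q^*+O(\theta^\ell n/s)\ .
\end{equation}
Since $\theta^Ln\le1$, the final messages $F$ have the desired signal and bounded expected energy.

\subsection{From messages to labels}

To succeed with probability tending to one, we need the energy to be bounded with high probability as well as in expectation.

\begin{lemma}\label{lem:whp}
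$P(Q(F)\le5q^*)\to1$.
\end{lemma}

\begin{proof}
Fix $m$. For the analysis only, restart Eq.~\eqref{eq:update} at level $L-m$ from the ideal messages $\tilde f^{L-m,S}_w(t)=x_w(t)\cdot\mu^*(t)$, and call the final family $\tilde F$. The ideal messages are bounded and determined by $\F_S$. Their energy is at most $k^2$, and their signal is within $O(n^{-1/2})$ of $\mu^*$ in $L^2$. Thus Eqs.~\eqref{eq:q} and~\eqref{eq:d} apply to $\tilde f$, whose signal stays within $o(1)$ of $\mu^*$ in $L^2$.

By linearity, they also apply to $f-\tilde f$, with $0$ in place of $\mu^*$. By Eq.~\eqref{eq:solved}, this difference starts with signal $o(1)$ in $L^2$ and expected energy at most $3q^*$. Hence
\begin{equation}\label{eq:diff}
\E\,Q(F-\tilde F)\le3q^*\theta^m+o(1)\ .
\end{equation}

The messages $\tilde f$ have bounded fourth moments throughout their $m$ steps. Indeed, $\E[|Y_{vw}(t)|^p\mid g]=O(n^{p-1})$ for $p=1,\dots,4$. Expanding the fourth power and using H\"older's inequality bounds the conditional fourth moment of $|S|^{-1}\sum_wY_{vw}(t)\tilde f_w(t)$ by $O(|S|^{-1}\sum_w\tilde f_w(t)^4)$.

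We may therefore center $Q(\tilde f^{\ell,S})$ block by block, just as we centered the signal, with an error of $O(\sqrt{M_L/n})$ in $L^2$. Lemma~\ref{lem:step} then gives
\[
Q(\tilde f^{\ell,S})\le32k+\theta\sum_I\frac{|S\cap I|}{|S|}\,Q(\tilde f^{\ell-1,S\setminus I})+\omega\ ,
\]
where $\E|\omega|=o(1)$ uniformly in $S$. Since $32k+\theta q^*\le q^*$, induction over the $m$ steps shows that $\max_S\E(Q(\tilde f^{\ell,S})-q^*)_+\to0$. So $Q(\tilde F)\le\frac32q^*$ with high probability.

By Eq.~\eqref{eq:diff} and Markov's inequality, $Q(F)\le2Q(\tilde F)+2Q(F-\tilde F)\le5q^*$ with probability at least $1-3\theta^m-o(1)$. Finally, $m$ was arbitrary.
\end{proof}

\begin{proof}[Proof of (c)]
Match output label $1$ to the group $r=g_u(1)$, and label $2$ to any other group $r'$, at all times. Given the labels and the messages, node $v$ is labeled correctly at time $t$ with probability
\[
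\frac12\,\mathbf{1}\bigl\{g_v(t)\in\{r,r'\}\bigr\}+\frac{b_v(t)}2\;\frac{x_v(t)\cdot(e_r-e_{r'})}k\ .
\]
The first term averages to $1/k+o(1)$ with high probability. In the second, the last factor lies in $\{0,\pm1\}$, and clipping changes a number $y$ by at most $y^2$. The average of the second term over $v$ and $t$ is therefore at least
\[
\frac{|V_1|}{2n}\Bigl(\frac\gamma T\sum_t\phi_t\,\frac{\mu(F)(t)\cdot(e_r-e_{r'})}k-\gamma^2Q(F)\Bigr)\ .
\]
Now $\mu^*(t)\cdot(e_r-e_{r'})/k=\phi_t$, and $|V_1|\ge3n/4$ for large $n$. By Eqs.~\eqref{eq:facts} and~\eqref{eq:solved} and Lemma~\ref{lem:whp}, with high probability this expression is at least
\[
\frac38\Bigl(\frac\gamma9-5q^*\gamma^2\Bigr)-o(1)=\frac\gamma{48}-o(1)\ .
\]
The rounding choices are independent, so the fraction of correct labels concentrates around its conditional mean. Hence $\ov\ge\gamma/50$ with high probability, which is (c) with $\delta_k=1/(144000\,k^2)$.
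\end{proof}

\section{Verification in special cases}

The formula $c\lambda^2\rho_T=1$ can be checked against earlier results. If $T=1$ or $\eta=0$, then $\rho_T=1$, and we recover the static threshold $|\cin-\cout|=k\sqrt c$. If $\eta=1$, then $\rho_T=T$, which gives the static threshold for the union of the snapshots. For short sequences,
\[
\rho_2=1+\eta^2\ ,\qquad\rho_3=\tfrac12\bigl(2+\eta^4+\eta^2\sqrt{8+\eta^4}\bigr)\ ,
\]
in agreement with the values predicted for $T=2$ and $T=3$ in Ref.~\cite{DCT}.

\section{Conclusions}

We have proved the threshold of Ref.~\cite{G} on the tree where it was derived and in the network itself, including undetectability at the critical point for two groups. In the network, the same matrix $K$ governs both directions: it is the covariance of the product of two independent label histories, and it propagates the signal and the noise of the messages. Taking $T=1$ gives a proof of the static threshold that counts no walks.

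The price of this simplicity is running time. The exponent of our polynomial grows as $\kappa_T$ approaches $1$, whereas nearly linear time is possible in the static case~\cite{MNS2}. We leave open whether ordinary belief propagation and the dynamic non-backtracking matrix reach the threshold, and whether the former has optimal accuracy. It would also be useful to know how fast $T$ may grow with $n$ before a single permutation can no longer align all the snapshots.

\end{document}
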